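# A CLOSED-FORM OPTIMAL DRIFT FOR GAUSSIAN DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

Let $\pi$ be the centered Gaussian law on $\mathbb R^m$ with covariance $-D^{-1}$, where $D$ is real, symmetric and negative-definite. Consider the diffusions $dX(t)=BX(t)\,dt+\sqrt2\,dW(t)$ that converge to $\pi$. Their speed is governed by $\lambda_M(B)$, the largest real part of an eigenvalue of $B$. Hwang, Hwang-Ma and Sheu proved that the infimum of $\lambda_M(B)$ is $(1/m)\operatorname{tr}D$, and it is known to be attained. We derive both facts from one matrix product. If $N$ is a suitable weighted shift in an eigenbasis of $D$, then $(\alpha I+N+N')(N'-N)$ has symmetric part $D-(1/m)(\operatorname{tr}D)I$, and its eigenvalues are purely imaginary when $\alpha$ is large. Given the spectral theorem, the argument needs no induction, no passage to a limit and no basis in which $D$ has constant diagonal. The optimal drift is obtained in closed form and is pentadiagonal in the ordered eigenbasis.

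*AMS subject classifications.* Primary 60J60; secondary 15A18, 65C05.

*Key words and phrases.* Ornstein–Uhlenbeck process, nonreversible drift, optimal convergence rate, weighted shift, self-commutator.

**1. Introduction.** Many diffusions share the same equilibrium, and for sampling one would like the fastest of them. Hwang, Hwang-Ma and Sheu (1993) found the best possible rate when the equilibrium is Gaussian and the drift is linear. The purpose of this paper is to give a short proof of their theorem.

Let $D$ be a real symmetric negative-definite $m\times m$ matrix and let $\pi$ be the centered Gaussian law with covariance $\Sigma=-D^{-1}$. For a real matrix $B$ and a standard Brownian motion $W$, consider

$$dX(t)=BX(t)\,dt+\sqrt2\,dW(t),\qquad X(0)=x_0. \tag{1.1}$$

Write $\lambda_M(B)$ for the largest real part of an eigenvalue of $B$. Call $B$ *admissible* if $\lambda_M(B)<0$ and the equilibrium of (1.1) is $\pi$. The theorem in question is

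$$\inf_{B\text{ admissible}}\lambda_M(B)=\tau,\qquad\text{where }\tau=\frac1m\operatorname{tr}D. \tag{1.2}$$

After a standard change of variables, the admissible matrices are the matrices $D+J$ with $J$ skew symmetric. The lower bound follows by taking traces, so the whole difficulty is to find $J$.

The original proof splits $\mathbb R^m$ into planes, and possibly a line, on each of which $D$ has mean value $\tau$. This is done by an induction with several parity cases. The planes are then rotated at speeds tending to infinity, and the limits of the eigenvectors are analyzed. Attainment is announced there without proof.

Lelièvre, Nier and Pavliotis (2013) proved attainment by the simplest published argument known to us. They first build an orthonormal basis in which all diagonal entries of $D$ equal $\tau$. The basis is found one vector at a time, by an intermediate value argument followed by reorthogonalization. They then solve a Lyapunov equation for $J$ in that basis. This method is also used in Guillin and Monmarché (2016) and Arnold and Signorello (2022), where the noise is optimized as well, and it is reviewed in Louis, Pavliotis and Vilmart (2026). Its second step can be shortened by letting $J$ cancel the entries below the diagonal, a device that goes back to the converse of Ky Fan's inequality in Amir-Moéz and Horn (1958) and Mirsky (1958). The recursive first step remains.

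For related work, see Wu, Hwang and Chu (2014) for an asymptotic construction and a divide-and-conquer construction, and Crauel, Damm and Ilchmann (2007) for the stabilization of linear systems by fast rotation.

Our proof dispenses with the recursive step and has no equation to solve. We multiply two explicit tridiagonal matrices and read off $J$. Two classical facts lie behind it, and both are verified in the proof. The first is that a symmetric matrix of trace zero is a self-commutator $NN'-N'N$, where $N$ may be taken to be a weighted shift. For this circle of ideas see Thompson (1958), Fan and Fong (1980) and Beltiţă, Patnaik and Weiss (2013). The second is that the product of a positive-definite matrix and a skew symmetric matrix has purely imaginary eigenvalues. This is a factored form of the Lyapunov criterion in Proposition 2 of Lelièvre, Nier and Pavliotis (2013). Our contribution is to join the two facts through the identity (3.2) below, which we have not seen applied to this problem.

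Section 2 contains the standard reduction to linear algebra, which also shows that the gradient drift $Dx$ is the slowest. Section 3 proves (1.2) with attainment and gives two-sided bounds on the covariance. Hwang, Hwang-Ma and Sheu (1993) state their Theorem 4.1 along particular rays $D+\alpha\hat C$. Section 4, which is not needed for (1.2), recovers that form too and ends with a three-dimensional example.

**2. Preliminary results.** A prime denotes the transpose, a star the conjugate transpose, and $\|\cdot\|$ the Euclidean operator norm. Put $H=(-D)^{1/2}$, so that $\Sigma=H^{-2}$. The following facts are known from Section 3 of Hwang, Hwang-Ma and Sheu (1993). We include a proof to keep the paper self-contained.

PROPOSITION 2.1. *A real matrix $B$ is admissible if and only if*

$$B=H^{-1}(D+J)H\quad\text{for a real skew symmetric }J. \tag{2.1}$$

*In that case $\tau\le\lambda_M(B)\le\lambda_M(D)$ and*

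$$\lim_{t\to\infty}\frac1t\ln\|\Sigma-\operatorname{Cov}X(t)\|=2\lambda_M(B). \tag{2.2}$$

PROOF. Condition (2.1) says that $HBH^{-1}+H^{-1}B'H=2D$. Multiplying by $H^{-1}$ on both sides, we see that it is equivalent to

$$B\Sigma+\Sigma B'=-2I. \tag{2.3}$$

The vector $X(t)$ is Gaussian with mean $e^{tB}x_0$ and covariance $2\int_0^te^{sB}e^{sB'}ds$. If $B$ is admissible, then $\Sigma=2\int_0^\infty e^{sB}e^{sB'}ds$, and integrating the derivative of $e^{sB}e^{sB'}$ gives (2.3).

Conversely, assume (2.1). If $(D+J)v=\mu v$ for a complex unit vector $v$, then $\operatorname{Re}\mu=v^*Dv$. Hence $\lambda_M(B)\le\lambda_M(D)<0$. By (2.3), the derivative of $e^{sB}\Sigma e^{sB'}$ is $-2e^{sB}e^{sB'}$, so

$$\Sigma-\operatorname{Cov}X(t)=e^{tB}\Sigma e^{tB'}. \tag{2.4}$$

This matrix and the mean both tend to zero, and $B$ is admissible.

The norm of (2.4) is $\|e^{tB}H^{-1}\|^2$, and $t^{-1}\ln\|e^{tB}\|\to\lambda_M(B)$ by the Jordan form. This gives (2.2). Finally, $\operatorname{tr}B=\operatorname{tr}D$, so the real parts of the eigenvalues of $B$ have average $\tau$. □

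**3. The optimal rate.** We now write down $J$.

THEOREM 3.1. *For every real symmetric negative-definite $D$ there is an admissible $B$ whose eigenvalues all have real part $\tau$. Consequently,*

$$\min_{B\text{ admissible}}\lambda_M(B)=\frac1m\operatorname{tr}D.$$

PROOF. By Proposition 2.1, it suffices to find a real skew symmetric $J$ such that $D-\tau I+J$ has purely imaginary eigenvalues. This problem is invariant under orthogonal changes of coordinates, so let $D=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ with $\lambda_1\ge\dots\ge\lambda_m$. Put

$$s_k=\lambda_1+\dots+\lambda_k-k\tau,\qquad 0\le k\le m.$$

Then $s_0=s_m=0$, and $s_k\ge0$ because the $k$ largest eigenvalues have average at least $\tau$. Let $N$ have entries $N_{k,k+1}=\sqrt{s_k}$ for $1\le k<m$ and zeros elsewhere. Then

$$NN'-N'N=\operatorname{diag}(s_1,\dots,s_m)-\operatorname{diag}(s_0,\dots,s_{m-1})=D-\tau I. \tag{3.1}$$

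Fix $\alpha>\|N+N'\|$. The matrix $P=\alpha I+N+N'$ is positive-definite, and $K=N'-N$ is skew symmetric. Multiplying out and using (3.1), we get

$$PK=D-\tau I+J,\qquad J=\alpha(N'-N)+(N')^2-N^2. \tag{3.2}$$

This $J$ is skew symmetric. Moreover, $PK$ is similar to the real skew symmetric matrix $P^{1/2}KP^{1/2}$, so its eigenvalues are purely imaginary. □

COROLLARY 3.1. *Among admissible matrices, $B=D$ maximizes $\lambda_M(B)$. A smaller value is possible if and only if $D$ is not a multiple of $I$.*

PROOF. The first assertion is contained in Proposition 2.1. The second follows from Theorem 3.1, since $\tau<\lambda_M(D)$ exactly when the eigenvalues of $D$ are not all equal. □

The limit (2.2) does not detect polynomial factors in $t$. For the drift just constructed there are none.

PROPOSITION 3.2. *Let $B$ be given by* (2.1) *and* (3.2) *with $\alpha>g=\|N+N'\|$, and put $\kappa=(\alpha+g)/(\alpha-g)$. Then, as quadratic forms,*

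$$\kappa^{-1}e^{2\tau t}\,\Sigma\le\Sigma-\operatorname{Cov}X(t)\le\kappa\,e^{2\tau t}\,\Sigma,\qquad t\ge0.$$

PROOF. Let $R=e^{tPK}$. Then $R=P^{1/2}OP^{-1/2}$, where $O=\exp(tP^{1/2}KP^{1/2})$ is orthogonal. The eigenvalues of $P$ lie in $[\alpha-g,\alpha+g]$, so $\|R\|^2$ and $\|R^{-1}\|^2$ are at most $\kappa$. Thus $\kappa^{-1}I\le RR'\le\kappa I$. Since $e^{tB}=e^{\tau t}H^{-1}RH$, the right side of (2.4) equals $e^{2\tau t}H^{-1}RR'H^{-1}$. □

REMARK 3.1. The constant $\kappa$ tends to $1$ as $\alpha\to\infty$. Constants arbitrarily close to $1$ were obtained earlier by Arnold and Signorello (2022), using a basis with constant diagonal. The triangular shortcut mentioned in Section 1 gives no bound of this kind. Its matrix has $\tau$ as its only eigenvalue, and so has a nontrivial Jordan block unless $D=\tau I$.

REMARK 3.2. In the ordered eigenbasis, $H$ is diagonal and $B$ is pentadiagonal. The entries of $J$ are

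$$J_{k+1,k}=-J_{k,k+1}=\alpha\sqrt{s_k},\qquad J_{k+2,k}=-J_{k,k+2}=\sqrt{s_ks_{k+1}},$$

with zeros elsewhere. Any $\alpha>2\max_k\sqrt{s_k}$ will do. The formula requires the eigenvectors of $D$, so we do not propose it as a practical way to sample a Gaussian law.

**4. Large perturbations.** The matrices $\hat C$ of Hwang, Hwang-Ma and Sheu (1993) are defined using the inner product $\langle Hx,Hy\rangle$. In terms of $Y=H\hat CH^{-1}$ and the usual inner product, the definition reads as follows. The space $\mathbb R^m$ is an orthogonal sum of planes and, for odd $m$, one line. The $k$th plane has an orthonormal basis $u_k,v_k$ with

$$\tfrac12(u_k'Du_k+v_k'Dv_k)=\tau,\qquad Yu_k=-d_kv_k,\qquad Yv_k=d_ku_k,$$

where the $d_k$ are distinct and positive. A unit vector $u_0$ on the line satisfies $u_0'Du_0=\tau$ and $Yu_0=0$.

The eigenvectors of such a $Y$ are $(u_k\pm iv_k)/\sqrt2$ and, for odd $m$, $u_0$. By the normal form of skew symmetric matrices, the conditions therefore say exactly this: $Y$ is real and skew symmetric, its eigenvalues are simple, and $w^*Dw=\tau$ for each of its unit eigenvectors $w$. Call such a matrix *balanced*. Note that $D+\alpha\hat C$ is similar to $D+\alpha Y$.

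THEOREM 4.1. *Balanced matrices exist, and if $D\ne\tau I$, the matrix $K$ of Section 3 is one. For every balanced $Y$,*

$$\inf_{\alpha>0}\lambda_M(D+\alpha Y)=\lim_{\alpha\to\infty}\lambda_M(D+\alpha Y)=\tau.$$

PROOF. Put $A=D-\tau I$. If $A=0$, every real skew symmetric $Y$ with simple eigenvalues is balanced, and $\lambda_M(D+\alpha Y)=\tau$ for all $\alpha$. So assume $A\neq0$.

Then $m\ge2$ and $s_k>0$ for $0<k<m$. Hence an eigenvector of the tridiagonal matrix $K$ is determined by its eigenvalue and its first coordinate. As $K$ is diagonalizable, its eigenvalues are simple. Adding (3.2) to its transpose gives $PK-KP=2A$. If $Kw=\mu w$, then $\mu$ is purely imaginary and $w^*K=\mu w^*$, so $w^*Aw=0$. Thus $K$ is balanced.

Now let $Y$ be any balanced matrix. In an orthonormal basis of its eigenvectors, $Y=\operatorname{diag}(iy_1,\dots,iy_m)$ and $A$ has zero diagonal. In this basis put

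$$a=\max_j\sum_l|A_{jl}|,\qquad \delta=\min_{j\ne l}|y_j-y_l|,$$

and let $\alpha>a/\delta$. Suppose $(A+\alpha Y)x=zx$, with $x$ scaled so that $x_k=1=\max_j|x_j|$ for some $k$. Row $j$ of this equation gives $|z-i\alpha y_j|\,|x_j|\le a$. In particular $|z-i\alpha y_k|\le a$, and hence $|x_j|\le a/(\alpha\delta-a)$ for $j\ne k$. Returning to row $k$, we obtain

$$|\operatorname{Re}z|\le|z-i\alpha y_k|=\Big|\sum_{j\ne k}A_{kj}x_j\Big|\le\frac{a^2}{\alpha\delta-a}.$$

So the limit is $\tau$. By the lower bound in Proposition 2.1, it is also the infimum. □

We close with the matrix $D=\operatorname{diag}(-1,-1,-4)$ used in the numerical examples of Hwang, Hwang-Ma and Sheu (1993). Here $\tau=-2$, $s_1=1$, $s_2=2$ and $\|N+N'\|=\sqrt3$. With $\alpha=2$ and $H=\operatorname{diag}(1,1,2)$, formulas (3.2) and (2.1) give

$$J=\begin{bmatrix}0&-2&-\sqrt2\\ 2&0&-2\sqrt2\\ \sqrt2&2\sqrt2&0\end{bmatrix},\qquad B=\begin{bmatrix}-1&-2&-2\sqrt2\\ 2&-1&-4\sqrt2\\ \sqrt2/2&\sqrt2&-4\end{bmatrix}.$$

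The characteristic polynomial of $B$ is $(z+2)\big((z+2)^2+11\big)$. Its roots $-2$ and $-2\pm i\sqrt{11}$ all have the optimal real part.
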